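# On the Solution Selected by the Inexact Coordinate Descent Method for the Weighted $l_1$-regularized Convex Optimization Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an $l_1$-regularized convex problem has many solutions, the inexact coordinate descent (ICD) method converges to one of them. We ask how close this solution is to the one selected by the exact method. For a subproblem tolerance $\delta$, we show that the distance is $O(\delta^\theta)$ for some $\theta>0$. For the cyclic rule and a quadratic loss, a conservation law improves the bound to $O(\delta\log(1/\delta))$ unless the exact limit lies on the relative boundary of the solution set. On that boundary, the exponent can be as small as $O(1/n)$ for a lasso problem with $n$ variables. We also show that the lasso path computed with the cyclic rule always lies on countably many lines, whereas the smallest relaxation to an almost cyclic rule can make it fill a rectangle.

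**Keywords.** $l_1$-regularized convex optimization, inexact coordinate descent method, nonunique solutions, Hölder continuity, regularization path.

## 1 Introduction

This paper concerns the problem

$$\text{minimize}\ \ g(Ax)+\langle b,x\rangle+\sum_{i=1}^n\tau_i|x_i|\qquad\text{subject to}\ \ l\le x\le u, \tag{1.1}$$

where $g$ is smooth and strictly convex, $\tau_i\ge0$, and the bounds may be infinite. Its best known instance is the lasso,

$$\text{minimize}\ \ \tfrac12\|Ax-y\|^2+\tau\|x\|_1,\qquad \tau>0. \tag{1.2}$$

If the columns of $A$ are dependent, there may be a whole polyhedron of solutions. These solutions may have different supports [12], so the algorithm decides which variables are selected.

The coordinate descent (CD) method is commonly analyzed under the almost cyclic rule, in which any $B$ consecutive iterations visit all coordinates. The case $B=n$ is the cyclic rule. Luo and Tseng [16] proved linear convergence of the iterates for smooth problems without assuming a unique solution. Hua and Yamashita [15] extended this to (1.1) and to inexactly solved subproblems. Later work gave global linear rates [10] and complexity bounds for inexact randomized methods [14]. These results do not compare the limit of the inexact method with that of the exact method.

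Such a comparison is available for singular linear systems. There the limit of the Gauss–Seidel method is affine in the initial point [3], and the accumulation of errors has been studied in [8, 9]. For nonsmooth problems, the derivatives of the CD iterates with respect to parameters are analyzed in [11] under uniqueness and nondegeneracy assumptions. For the lasso with arbitrary $A$, the LARS algorithm selects a continuous, piecewise affine path of solutions with finitely many pieces [12], possibly exponentially many [6]. We know of no corresponding description of the solution selected by the CD method.

We obtain the following results. Here $\delta$ bounds the subproblem errors, and $\Gamma(\tau)$ is the limit of the exact CD method for (1.2) started at $0$.

- The limit of the ICD method is Hölder stable with respect to $\delta$ and the initial point (Theorem 3.1).
- If $B=n$ and $g$ is quadratic, the limit moves by only $O(\delta\log(1/\delta))$, unless a variable that the exact limit places at zero or at a bound moves away from it (Theorem 3.2). Moreover, the graph of $\Gamma$ lies on countably many lines (Theorem 3.3).
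- For each $\theta\in(0,1)$, there is a lasso problem with $O(1/\theta)$ variables on which one error of size $\delta$ moves the cyclic limit by at least a constant times $\delta^\theta$. On an interval of values of $\tau$, one coordinate of $\Gamma$ vanishes exactly on a Cantor set (Theorem 4.1).
- With $B=n+1$, two coordinates of $\Gamma$ can form a space-filling curve (Theorem 4.2).

Section 2 describes the ICD method and proves a uniform version of its linear convergence. Section 3 contains the stability results, Section 4 the examples, and Section 5 some concluding remarks.

We write $A_j$ for the $j$th column of $A$, $\|\cdot\|$ for the Euclidean or spectral norm, and $s_+:=\max\{s,0\}$. We put $f(x):=g(Ax)+\langle b,x\rangle$, and let $h_i(s)$ equal $\tau_i|s|$ on $[l_i,u_i]$ and $+\infty$ elsewhere. Thus (1.1) is the minimization of $F:=f+h$, where $h(x):=\sum_ih_i(x_i)$. Its optimal value is $F^*$ and its solution set is $X^*$. The letter $C$ denotes positive constants that may change from line to line.

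## 2 Preliminaries

The following conditions are in force in all sections.

**Assumption 2.1.**

*(a) $A_j\neq0$ and $l_j<0<u_j$ for every $j$.*

*(b) $X^*\ne\emptyset$.*

*(c) $g$ is a closed convex function with open domain, on which $\nabla^2g$ exists, is continuous and is positive definite.*

In [15], positive definiteness is required only at the solutions. We require it throughout the domain because we compare whole trajectories. The least squares and logistic losses satisfy (c).

Fix $\zeta>F^*$. The set $\Omega:=\{Ax\mid F(x)\le\zeta\}$ is convex, and it is a compact subset of $\operatorname{dom}g$ [15, Lemma 2.2]. Hence there are $\sigma,L>0$ with $2\sigma I\preceq\nabla^2g\preceq LI$ on $\Omega$. We set

$$\sigma_0:=\sigma\min_j\|A_j\|^2,\qquad L_0:=L\max_j\|A_j\|^2,\qquad \alpha:=\frac{\sigma_0}{L_0+1}.$$

### 2.1 The ICD method

Let $P(x)_i$ be the minimizer over $s$ of

$$\nabla_if(x)(s-x_i)+\tfrac12(s-x_i)^2+h_i(s). \tag{2.1}$$

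The $\varepsilon$-optimality conditions of [15] for the $i$th coordinate amount to $|x_i-P(x)_i|\le\varepsilon$ [15, Theorem 2.2]. Fix an index sequence $\{i(r)\}$ that obeys the almost cyclic rule with constant $B$.

**Definition 2.1.** *Let $\delta\ge0$. A sequence $\{x^r\}$ with $F(x^0)\le\zeta$ is a $\delta$-run if, for every $r$, the points $x^{r+1}$ and $x^r$ differ at most in the coordinate $i=i(r)$ and the following conditions hold.*

*(i) Replacing $x_i^{r+1}$ by a finite element of $\{l_i,0,u_i,x_i^r\}$ does not decrease $F(x^{r+1})$.*

*(ii) $|x_i^{r+1}-P(x^{r+1})_i|\le\min\{\delta,\ \alpha|x_i^{r+1}-x_i^r|\}$.*

*A $0$-run is called an exact run.*

These are the criteria of [15, Assumption 3.1], with two changes. The relative tolerance is computed from the constants on $\Omega$ and is imposed from the first iteration. The absolute tolerances need not decrease.

### 2.2 Uniform linear convergence

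We need the convergence theorem of [15] with constants that do not depend on the run. The arguments in this subsection follow [10, 15, 16].

**Lemma 2.1.** *Let $L_1:=\max\{1,L_0\}$ and $\eta:=\sigma_0-L_1\alpha>0$. At each step of a $\delta$-run, with $i=i(r)$, there is $\xi^r\in\nabla_if(x^{r+1})+\partial h_i(x_i^{r+1})$ such that*

$$|\xi^r|\le L_1\min\{\delta,\ \alpha\|x^{r+1}-x^r\|\}. \tag{2.2}$$

*Moreover, $F(x^r)-F(x^{r+1})\ge\eta\|x^{r+1}-x^r\|^2$.*

*Proof.* Let $s:=x_i^{r+1}$, and let $\tilde s$ be the exact solution of the one dimensional subproblem. If $s=\tilde s$, take $\xi^r=0$. Otherwise we may assume by symmetry that $s>\tilde s$.

The subproblem objective is strictly increasing on $[\tilde s,s]$. By Definition 2.1(i), none of $l_i,0,u_i$ lies in $[\tilde s,s)$. Hence $h_i$ is affine on $[s',s]$ for some $s'<\tilde s$. Let $\xi^r$ be its slope there plus $\nabla_if(x^{r+1})$. The subproblem objective has derivative zero at $\tilde s$, so $0<\xi^r\le L_0(s-\tilde s)$.

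Let $p:=P(x^{r+1})_i$. Since $\xi^r>0$, we have $p<s$. If $p\le\tilde s$, then $\xi^r\le L_0(s-p)$. If $p>\tilde s$, stationarity in (2.1) gives $\xi^r=s-p$. In both cases (2.2) follows from Definition 2.1(ii). Finally,

$$F(x^r)-F(x^{r+1})\ge\xi^r(x_i^r-s)+\sigma_0(x_i^r-s)^2\ge\eta(x_i^r-s)^2.\qquad\square$$

**Lemma 2.2.** *There are $C>0$ and $q\in(0,1)$, depending only on the problem, $\zeta$ and $B$, such that every $\delta$-run converges to a point $x^\infty\in X^*$ and*

$$\sum_{k\ge r}\|x^{k+1}-x^k\|\le Cq^r\quad\text{for all }r. \tag{2.3}$$

*Proof.* Fix $x^*\in X^*$ and put $\pi(x):=\langle\nabla f(x^*),x-x^*\rangle+h(x)-h(x^*)\ge0$. If $F(x)\le\zeta$, then

$$F(x)-F^*\ge\sigma\|Ax-Ax^*\|^2+\pi(x),$$

with equality when $Ax=Ax^*$. Thus $X^*=\{x\in[l,u]\mid Ax=Ax^*,\ \pi(x)\le0\}$, which is described by a finite linear system.

Hoffman's theorem [1] bounds the distance to the solution set of a consistent linear system by a multiple of its residual, with a constant depending only on the coefficient matrix. It gives

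$$\operatorname{dist}(x,X^*)\le C(\|Ax-Ax^*\|+\pi(x))\le C\sqrt{F(x)-F^*}\quad\text{if }F(x)\le\zeta. \tag{2.4}$$

By convexity, $F(x)-F^*\le\|v\|\operatorname{dist}(x,X^*)$ for $v\in\partial F(x)$. Hence $F(x)-F^*\le C\|v\|^2$.

For each $i$, let $k\in[r,r+B)$ be the last step in this window that updates $i$, and put $v_i:=\xi^k+\nabla_if(x^{r+B})-\nabla_if(x^{k+1})$. Then $v\in\partial F(x^{r+B})$, and Lemma 2.1 yields

$$F(x^{r+B})-F^*\le C\sum_{k=r}^{r+B-1}\|x^{k+1}-x^k\|^2\le C\bigl(F(x^r)-F(x^{r+B})\bigr).$$

So $F(x^r)-F^*$ decays geometrically, uniformly over all runs. The step lengths do the same by Lemma 2.1. This proves (2.3), and the limit is optimal because $F$ is closed. $\square$

## 3 Stability of the limit

In this section, $\{x^r\}$ is an exact run and $\{\hat x^r\}$ is a $\delta$-run with the same index sequence. We write

$$d^r:=\hat x^r-x^r,\qquad d^\infty:=\hat x^\infty-x^\infty,\qquad \epsilon:=\|d^0\|+\delta.$$

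The first result balances exponential growth of errors against exponential convergence, a standard device in dynamical systems.

**Theorem 3.1.** *There are $C>0$ and $\theta\in(0,1)$, depending only on the problem, $\zeta$ and $B$, such that $\|d^\infty\|\le C\epsilon^\theta$ whenever $\epsilon\le1$.*

*Proof.* Let $i=i(r)$. We have $\nabla f(\hat x^{r+1})-\nabla f(x^{r+1})=Gd^{r+1}$, where $G$ is an average of $\nabla^2 f$ over a segment in the level set. Hence $\|G\|\le L\|A\|^2$ and $G_{ii}\ge2\sigma_0$. Let $\xi^r$ be the error of the inexact run given by Lemma 2.1. The monotonicity of $\partial h_i$ gives $(\xi^r-(Gd^{r+1})_i)d_i^{r+1}\ge0$. Therefore

$$2\sigma_0|d_i^{r+1}|\le L_1\delta+\sum_{j\ne i}|G_{ij}||d_j^r|.$$

Consequently there is $\Lambda>1$ such that

$$\|d^r\|+\delta\le\Lambda^r\epsilon\quad\text{for all }r. \tag{3.1}$$

The case $\epsilon=0$ is now clear. By (2.3), $\|d^\infty\|\le\Lambda^r\epsilon+Cq^r$. Take $r:=\lfloor\log(1/\epsilon)/\log(\Lambda/q)\rfloor$ and $\theta:=\log(1/q)/\log(\Lambda/q)$. Then $\Lambda^r\epsilon\le q^r\le\epsilon^\theta/q$. $\square$

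Next suppose that $g$ is quadratic and $B=n$. After relabeling, the order is $1,\dots,n,1,\dots,n,\dots$, and we call each pass a *sweep*. Let $Q:=\nabla^2f$, and let $R$ be its lower triangular part, including the diagonal. For $x^*\in X^*$, define

$$K:=\{i\mid x_i^*\in\{l_i,u_i\},\ \text{or }x_i^*=0<\tau_i\},\qquad Z:=\{z\mid Az=0,\ z_K=0\}.$$

Let $\Pi$ be the orthogonal projector onto $Z$. The next lemma extends the invariant of the linear Gauss–Seidel method [3]. It holds even if the coordinates in $K$ keep leaving and returning to their limiting values.

**Lemma 3.1.** *Let $g$ be quadratic, $B=n$ and $x^*\in X^*$.*

*(i) There is a neighborhood $U$ of $x^*$ such that every $\delta$-run with $\hat x^{(k+1)n}\in U$ satisfies*

$$\Pi R(\hat x^{(k+1)n}-\hat x^{kn})=\Pi(\xi^{kn},\dots,\xi^{kn+n-1})^T. \tag{3.2}$$

*(ii) The linear map $d\mapsto(Ad,\ d_K,\ \Pi Rd)$ is injective.*

*Proof.* Choose a small cube $U$ around $x^*$ on which $h_i$ is affine for every $i\notin K$. By optimality, its slope is $-\nabla_if(x^*)$. The inclusions of Lemma 2.1 for one sweep read

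$$(\xi^{kn},\dots,\xi^{kn+n-1})^T=R(\hat x^{(k+1)n}-\hat x^{kn})+Q(\hat x^{kn}-x^*)+(\nabla f(x^*)+s),$$

with $s\in\partial h(\hat x^{(k+1)n})$. The second term lies in the range of $A^T$, and the third is supported on $K$. Both are orthogonal to $Z$, which proves (i).

If $d$ lies in the kernel of the map in (ii), then $d\in Z$ and $0=2d^TRd=d^TQd+\sum_iQ_{ii}d_i^2$. Hence $d=0$. $\square$

**Theorem 3.2.** *Let $g$ be quadratic and $B=n$. Fix an exact run, and define $K$ at its limit. There is $C>0$ such that, for all sufficiently small $\epsilon$,*

$$\|d^\infty\|\le C\Bigl(\|d^0\|+\delta\log\frac1\delta+\|d_K^\infty\|\Bigr),$$

*where the middle term is $0$ for $\delta=0$. If $x^\infty$ lies in the relative interior of $X^*$, then $d_K^\infty=0$.*

*Proof.* Apply Lemma 3.1 with $x^*=x^\infty$. By (2.3) and Theorem 3.1, there is a fixed $k_0$ such that, for all small $\epsilon$, both runs stay in $U$ from iteration $k_0n$ on. Sum (3.2) over $k\ge k_0$ for each run and subtract. By (2.2), (2.3) and (3.1),

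$$\|\Pi Rd^\infty\|\le C\|d^{k_0n}\|+C\sum_{r\ge0}\min\{\delta,q^r\}\le C\Bigl(\|d^0\|+\delta\log\frac1\delta\Bigr).$$

Since $Ad^\infty=0$, the estimate follows from Lemma 3.1(ii).

If $x^\infty$ is relatively interior, then $x^\infty+sd^\infty\in X^*$ for all small $|s|$. On this segment $F$ is constant and $f$ is affine. Each convex function $h_i$ is therefore finite and affine along it. This forces $d_i^\infty=0$ for $i\in K$. $\square$

We now turn to the lasso path $\Gamma$, for which the same index sequence is used at every $\tau$.

**Theorem 3.3.** *For every almost cyclic rule, $\Gamma$ is Hölder continuous on compact subintervals of $(0,\infty)$. If $B=n$, then the graph of $\Gamma$ is covered by the graphs of countably many affine maps, and $\Gamma$ is locally affine on a dense open set.*

*Proof.* For (1.2) we have $X^*=\{x\mid Ax=Ax^*,\ \|x\|_1\le\|x^*\|_1\}$. The Hoffman constant of this system does not depend on $\tau$. Moreover, $\|Ax-Ax^*\|^2\le2(F(x)-F^*)$. Since $\|Ax^*-y\|\le\|y\|$, we also have

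$$\tau(\|x\|_1-\|x^*\|_1)\le F(x)-F^*+\|y\|\|Ax-Ax^*\|.$$

Thus, with $\zeta=1+\frac12\|y\|^2$, the bound (2.4) holds uniformly for $\tau$ in a compact interval, and so does (2.3). An exact step is a soft thresholding, which is Lipschitz continuous and piecewise affine in $(x,\tau)$. Hence $\|x^r(\tau)-x^r(\tau')\|\le\Lambda^r|\tau-\tau'|$ for some $\Lambda>1$. Hölder continuity follows as in Theorem 3.1.

Let $B=n$ and fix $\tau$. Let $s$ be the sign vector of $\Gamma(\tau)$, with support $I$ and zero set $K$. By optimality and (3.2), for some $k$ the point $x=\Gamma(\tau)$ solves

$$x_K=0,\qquad A_I^T(y-Ax)=\tau s_I,\qquad \Pi Rx=\Pi Rx^{kn}(\tau).$$

A solution of the homogeneous system has $Ax=0$, and hence vanishes by Lemma 3.1(ii). So $\Gamma(\tau)$ is the value at $\tau$ of an affine map determined by $s$, $k$ and one of the finitely many affine pieces of $x^{kn}(\cdot)$. There are countably many such maps. The sets on which they agree with $\Gamma$ are closed and cover $(0,\infty)$. By Baire's theorem, the union of their interiors is dense. $\square$

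## 4 Sharpness of the stability results

In this section we construct lasso problems whose CD limits can be computed exactly. The proof has four steps.

(1) Every strict contraction is a restriction of a product of projections onto hyperplanes. (Lemma 4.1)

(2) The CD method for the lasso reproduces a class of recursions that we call register systems. (Lemma 4.2)

(3) A register system can iterate a piecewise affine map and record the result. (Lemma 4.3)

(4) Two choices of the map give the examples. (Theorems 4.1 and 4.2)

We work with the residual, on which the CD method acts as Hildreth's projection method (see [13]). The general idea of programming piecewise affine recursions comes from the theory of recurrent networks [4]. Here sensitive dependence of the iterates is not enough, because Lemma 3.1 keeps it out of the limit as long as the limiting support is unchanged. Step (3) provides two ways around this obstruction.

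The first lemma is a quantitative form of a known factorization into orthogonal projections [7].

**Lemma 4.1.** *Let $M$ be a linear map on $E=\mathbb R^D$ with $\|M\|<1$, and let $f_0$ be a unit vector orthogonal to $E$. Then $M$ is the restriction to $E$ of a product of at most $C_D/(1-\|M\|)$ orthogonal projections onto hyperplanes of $E\oplus\mathbb Rf_0$. None of their normals lies in $E$.*

*Proof.* Let $\nu^{D+1}=\max\{\|M\|,1/2\}$. By the polar decomposition, $M=(\nu R_1)\cdots(\nu R_k)(\nu^{-k}S)$, where the $R_j$ are reflections, $k\le D$, and $S$ is symmetric. Each factor is symmetric with norm at most $\nu$. It therefore suffices to realize the map that multiplies a unit vector $a\in E$ by $c\in[-\nu,\nu]$ and fixes $E\cap a^\perp$.

We use the hyperplanes $(E\cap a^\perp)\oplus\mathbb R(\cos\varphi\,a+\sin\varphi\,f_0)$ with $\cos\varphi\ne0$.

- The successive angles $\varphi,0$ give the multiplier $\cos^2\varphi$, which can be any number in $(0,1]$.
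- The angles $\pi/4,-\pi/4,0$ give the multiplier $0$.
- For odd $m\ge3$, the angles $\pi/m,2\pi/m,\dots,\pi$ give the multiplier $-\cos^m(\pi/m)\le-1+\pi^2/(2m)$.

For $c<0$, use the last sequence with $m$ of order $1/(1-\nu)$, followed by the first. $\square$

**Definition 4.1.** *A register system consists of unit vectors $a_0,\dots,a_N\in\mathbb R^d$, a matrix $H$ with $\|H\|\le3/4$, a number $\gamma\in(0,1)$, and vectors $w_{k,i}\in\mathbb R^d$ that have period $T$ in $k$. Put $M_i:=I$ for $i<N$ and $M_N:=H$. For an input $t\in[0,1]$, the system starts from $v=ta_0$ and $p=0\in\mathbb R^N$. Sweep $k=0,1,\dots$ performs the following stages for $i=1,\dots,N$:*

$$v\leftarrow M_iv+\gamma^kw_{k,i},\qquad p_i':=(p_i+\langle a_i,v\rangle)_+,\qquad v\leftarrow v-(p_i'-p_i)a_i,\qquad p_i\leftarrow p_i'. \tag{4.1}$$

*We call $p_i$ the $i$th register, and denote by $o_k$ the number $\langle a_N,v\rangle$ read by the last register in sweep $k$.*

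**Lemma 4.2.** *For every register system there are a lasso problem with unit columns, an index $j_0$, and numbers $\tau_0>1$ and $c_1,c_2>0$ with the following properties under the cyclic rule.*

*(i) For $t\in[0,1]$ and $\tau=\tau_0-t$, the exact run from $0$ satisfies $x_{j_0}=c_1p_N$ after every sweep.*

*(ii) For small $t\ge0$, the same values of $x_{j_0}$ are obtained at $\tau=\tau_0$ if the very first step stops $c_2t$ short of its exact value and all later steps are exact. That exact value is positive.*

*(iii) $n\le C/(1-\gamma)$, where $C$ depends only on $d,N,T$.*

*Proof.* **Step 1: removing the translations.** Append to $v$ a clock vector in $\mathbb R^T$, and let $E:=\mathbb R^{d+T}$. At the start of sweep $k$, the clock is $\Theta\gamma^k$ times the basis vector numbered $k\bmod T$, where $\Theta>0$ is chosen below. The first assignment in (4.1) becomes multiplication by

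$$\tilde M_i:=\begin{pmatrix}M_i&\Theta^{-1}W_i\\0&S_i\end{pmatrix},\qquad W_i:=(w_{0,i},\dots,w_{T-1,i}).$$

Here $S_i=I$ for $i<N$, and $S_N$ is $\gamma$ times the cyclic shift. Add a final stage $\tilde M_{N+1}:=I$ without a register.

Fix a unit vector $e\in E$. Choose orthogonal maps $O_i$ with $O_ia_i=e$ for $0\le i\le N$, and put $O_{N+1}:=O_0$. Define

$$\mu^{N+1}:=\max\{\gamma,3/4\},\qquad s_i:=\mu^i\ \ (0\le i<N),\qquad s_N:=\mu^{-1},\qquad s_{N+1}:=1.$$

After stage $i$, represent the extended vector by its image $z$ under $s_iO_i$, and represent $p_i$ by $s_ip_i$. In these variables every register uses the vector $e$, and the stage matrices are

$$K_i:=(s_i/s_{i-1})\,O_i\tilde M_iO_{i-1}^T.$$

Without the blocks $\Theta^{-1}W_i$, their norms would be at most $\mu$. We choose $\Theta$ so large that $\|K_i\|<(1+\mu)/2$ for all $i$. The initial vector is $z=te+z_0$, where $z_0$ does not depend on $t$.

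**Step 2: factoring the stages.** In $E\oplus\mathbb Rf_0$, the two projections with normals $\sin\chi\,e+\cos\chi\,f_0$ and $f_0$, in this order, act on $E$ as the map $D_\chi$ that multiplies $e$ by $\cos^2\chi$ and fixes $E\cap e^\perp$. Take $\chi>0$ so small that $\|K_1D_\chi^{-1}\|<(1+\mu)/2$.

Begin each sweep with these two projections, and factor $K_1D_\chi^{-1},K_2,\dots,K_{N+1}$ by Lemma 4.1. A sweep now consists of $N$ register updates and $J\le C/(1-\gamma)$ projections. Their unit normals $\nu_1,\dots,\nu_J$ satisfy $|\langle\nu_j,e\rangle|<1$.

A register update minimizes $\|z\|$ over the nonnegative values of that register, so no operation increases $\|z\|$. Each sweep reduces $\|z\|$ by a fixed factor. Hence the sum of $\|z\|$ over all operations is bounded, uniformly in $t$.

**Step 3: the lasso problem.** Adjoin further orthonormal vectors $f_1,\dots,f_J$. Choose $\varphi_j\in(0,\pi/2)$ with $\cos\varphi_j-\sin\varphi_j=\langle\nu_j,e\rangle$. We list the columns of $A$ in the order of the operations. A register contributes the column $e$. The $j$th projection contributes the orthonormal pair

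$$\cos\varphi_j\,\nu_j+\sin\varphi_j\,f_j,\qquad-\sin\varphi_j\,\nu_j+\cos\varphi_j\,f_j.$$

Put

$$w:=e+\sum_{j=1}^J(\cos\varphi_j+\sin\varphi_j)f_j,\qquad y:=\tau_0w+z_0+Y\sum_{j=1}^Jf_j,$$

where first $Y$ and then $\tau_0$ will be taken large. Every column has inner product $1$ with $w$.

Let $r:=y-\tau w-Ax$. An exact step soft thresholds $\tau+x_j+\langle A_j,r\rangle$ at the level $\tau$. It therefore equals

$$x_j\leftarrow(x_j+\langle A_j,r\rangle)_+ \tag{4.2}$$

as long as $x_j\ge0$ and $\|r\|\le2\tau$. The steps (4.2) do not increase $\|r\|$, and the initial residual $tw+z_0+Y\sum_jf_j$ does not depend on $\tau_0$. Thus (4.2) describes the whole run when $\tau_0$ is large.

Suppose for the moment that the positive part in (4.2) is omitted for the paired columns. Then the $j$th pair removes from $r$ its components along $\nu_j$ and $f_j$. The component of $r$ in $E\oplus\mathbb Rf_0$ is therefore the vector $z$ of Step 2.

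In the first sweep, the $f_j$ component contributes at least $Y\min\{\sin\varphi_j,\cos\varphi_j\}$ to each variable of the pair. All other contributions are bounded in absolute value by the current $\|z\|$, so their sum is bounded independently of $Y$. For large $Y$, the paired variables thus remain positive after their first update, and omitting the positive part changes nothing. This proves (i) and (iii), with $j_0$ the column of the last register and $c_1=s_N$.

**Step 4: one inexact step.** Let $\tau=\tau_0$, and stop the first step a small amount $s\ge0$ short. This adds $sA_1$ to $r$, which does not affect the second step because $A_2\perp A_1$. After the first two pairs, the component in $E\oplus\mathbb Rf_0$ is

$$D_\chi z_0+s\cos\varphi_1\sin\chi\,e.$$

In the exact run with $\tau=\tau_0-t$, it is $D_\chi z_0+t\cos^2\chi\,e$. These agree for $s=c_2t$, where $c_2:=\cos^2\chi/(\cos\varphi_1\sin\chi)$.

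The remaining term $s\sin\varphi_1f_1$ only increases $x_1$ and $x_2$ in the next sweep. The bounds of Step 3 remain valid for small $s$. So the registers evolve identically in the two runs, which proves (ii). $\square$

Now let $\Phi:[0,1]\to[0,1]$ and $\psi:[0,1]\to[0,\infty)$ be continuous and piecewise affine, with finitely many pieces. For $\rho\in(0,1)$, put

$$\psi_j(t):=\rho^j\psi(\Phi^j(t)),\qquad j=0,1,\dots,$$

where $\Phi^j$ is the $j$th iterate of $\Phi$.

**Lemma 4.3.** *Each of the following properties holds for some register system and all $t\in[0,1]$. In both cases $\gamma=\rho^{1/T}$, and $d$, $N$ and $T\ge4$ do not depend on $\rho$.*

*(a) The register $p_N$ converges to $\frac\rho2\sup_{j\ge0}\psi_j(t)$.*

*(b) $o_k\ge0$ for all $k$, and $o_{(j+1)T-1}=\frac\rho2\psi_j(t)$ for all $j\ge0$.*

*Proof.* We use the real Euclidean space $\mathbb C^m\oplus\mathbb R$, with $m\ge2$ sufficiently large. Let $a_0=e_1$ be the first basis vector of $\mathbb C^m$, and let $a_N$ be the unit vector of the last summand. All other $a_i$ lie in $\mathbb C^m$. With $\lambda:=\sqrt{-1}/2$ and $\kappa=\pm1/2$, define

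$$H(v,o):=\bigl(\lambda v,\ \kappa\operatorname{Re}((1-\lambda)v_2)\bigr).$$

Then $\|H\|^2\le\frac14+\frac5{16}=\frac9{16}$. The last summand never influences the first, and from now on $v$ denotes the part in $\mathbb C^m$.

We first design the sweeps $0,\dots,T-1$ so that they work for all initial vectors in the compact set

$$\mathcal S:=\{te_1+se_2\mid 0\le t\le1,\ 0\le s\le\max\psi\}.$$

**Step 1: operations on one register.** Any fixed translation may be inserted before or after the update of a register $i<N$. A translation after the update is included in $w_{k,i+1}$, multiplied by $\lambda$ if $i=N-1$. This gives three operations.

- *Store.* If $p_i=0$, add $\beta a_i$ before the update, with $\beta$ large. The result is $p_i=\langle a_i,v\rangle+\beta$, and $v$ loses exactly its component along $a_i$.
- *Rectify.* If $p_i=0$, use no translation. Then $\langle a_i,v\rangle_+a_i$ is moved from $v$ into the register.
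- *Release.* Add $-\beta'a_i$ before the update and $\beta'a_i$ after it, with $\beta'$ large. This empties the register and adds $p_ia_i$ to $v$. After a store, we also subtract the known offset $\beta a_i$.

Releasing an empty register has no effect, and we do so whenever a register is not in use. At each stage the state ranges over a compact set. The constants can therefore be chosen successively, independently of the initial point in $\mathcal S$.

**Step 2: blocks.** Divide the first $N-1$ registers into consecutive blocks, each with orthonormal vectors $a_i$. Block number $k\ge1$ stores or rectifies in sweep $k-1$ and is released in sweep $k$. In between, the part of $v$ that it did not take is multiplied by $\lambda$. The next block acts immediately after the release, so the maps of the blocks are composed.

Fix a real unit vector $a$, and write $v=za+v'$, where $z\in\mathbb C$ and $v'$ is orthogonal to $\mathbb Ca$. Let $\omega\in\mathbb C$ with $|\omega|=1$. A block that stores all of $v'$, together with the component along $\omega a$, fixes $v'$ and maps $z$ to

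$$L_\omega(z):=\omega\bigl(\operatorname{Re}(\bar\omega z)-\tfrac12\operatorname{Im}(\bar\omega z)\bigr)=\omega\operatorname{Re}((1+\lambda)\bar\omega z).$$

Suppose that $z=s\omega_0$ with $s$ real, and that $\omega$ is $\omega_0$ turned through the angle $\varphi$. Then

$$L_\omega(z)=s(\cos\varphi+\tfrac12\sin\varphi)\,\omega.$$

Eight turns through $\pi/4$ multiply a real $z$ by $(9/8)^4>1$. Turns through $\varphi$ and $-\varphi$ multiply it by $\cos^2\varphi-\frac14\sin^2\varphi$, which can be any number in $[-\frac14,1]$. Hence we can multiply the component of a real vector along $a$ by any real number. These maps include all reflections. By the singular value decomposition, their compositions give every linear map of $\mathbb R^m$.

If a block stores $v'$ and rectifies along $a$, it maps a real $z$ to $z_++\lambda\min\{z,0\}$. Applying $L_\omega$ with $\omega=(1+\lambda)/|1+\lambda|$ gives $(1+\lambda)z_+$, and applying $L_1$ then gives $\frac34z_+$. After rescaling, we have taken the positive part of one coordinate.

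**Step 3: one period.** On $[0,1]$, both $\Phi$ and $\psi$ are linear combinations of $1$ and finitely many functions $(t-t')_+$. By Step 2, blocks and translations can therefore realize

$$te_1+se_2\longmapsto16\rho\,(\Phi(t)e_1+\psi(t)e_2)\quad\text{on }\mathcal S.$$

We apply the factor $\rho$ last, using two blocks for each of $e_1$ and $e_2$. The number $N_0$ of blocks is then independent of $\rho$.

Let $T:=N_0+4$, so that no block is in use during the last three sweeps. After the last release, $v$ is multiplied by $\lambda^4=1/16$. Define $w_{k,i}$, for $k<T$, as $\gamma^{-k}$ times the chosen translations, and extend it periodically.

Let $V_k$ be the value of $v+\sum_{i<N}p_ia_i$ at the start of sweep $k$, and put $G_k:=\operatorname{Re}(V_k)_2$. The operations (4.1) are positively homogeneous in the state and the translations jointly, and $\gamma^T=\rho$. By induction, the registers $i<N$ are empty at the start of sweep $(j+1)T$, and

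$$V_{(j+1)T}=\rho^{j+1}\bigl(\Phi^{j+1}(t)e_1+\psi(\Phi^j(t))e_2\bigr).$$

One sweep earlier, $V_k$ is purely imaginary. Thus there is a constant $C_0$, independent of $t$, such that

$$G_0=0,\qquad G_{(j+1)T-1}=0,\qquad G_{(j+1)T}=\rho\psi_j(t),\qquad|G_k|\le C_0\gamma^k. \tag{4.3}$$

**Step 4: the last register.** Register updates preserve $v+\sum_{i<N}p_ia_i$. If $\tilde v$ is the vector entering stage $N$ of sweep $k$, it follows that

$$V_{k+1}=V_k-(1-\lambda)\tilde v+\gamma^k\bar w_k,$$

where $\bar w_k$ is periodic and independent of $t$. The component of $w_{k,N}$ along $a_N$ is still free. By the definition of $H$, we can therefore arrange that

$$o_k=\kappa(G_k-G_{k+1})+\gamma^k\beta_k \tag{4.4}$$

for any prescribed $T$-periodic sequence $\{\beta_k\}$.

For (a), take $\kappa=1/2$. Put $\hat G_k:=G_k/2$ if $T$ divides $k$, and $\hat G_k:=(G_k-C_0\gamma^k)/2\le0$ otherwise. By (4.4), we can arrange that $o_k=\hat G_k-\hat G_{k+1}$. The value $p^{(k)}$ of $p_N$ at the start of sweep $k$ obeys Lindley's recursion [2], $p^{(k+1)}=(p^{(k)}+o_k)_+$. Equivalently,

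$$p^{(k+1)}+\hat G_{k+1}=\max\{p^{(k)}+\hat G_k,\ \hat G_{k+1}\}.$$

Hence $p^{(k)}+\hat G_k=\max_{k'\le k}\hat G_{k'}$. Letting $k\to\infty$ and using (4.3) proves (a).

For (b), take $\kappa=-1/2$. Let $\beta_k=0$ if $T$ divides $k+1$, and $\beta_k=C_0$ otherwise. The claim follows from (4.3) and (4.4). $\square$

We can now show that the exponent in Theorem 3.1 may be arbitrarily small, and that the term $\|d_K^\infty\|$ in Theorem 3.2 is needed. Let $\mathcal C\subset[0,1]$ be the middle-thirds Cantor set.

**Theorem 4.1.** *For every $\theta\in(0,1)$ there are a lasso problem with $n\le C/\theta$ unit columns, an index $j_0$, and numbers $\tau_0>1$ and $c,c'>0$ such that the following statements hold under the cyclic rule. The constant $C$ is absolute.*

*(i) If $t\in\mathcal C$, then $\Gamma_{j_0}(\tau_0-t)=0$. If $t$ lies in a gap of $\mathcal C$ of length $3^{-j-1}$, then*

$$\Gamma_{j_0}(\tau_0-t)=c\,3^{(1-\theta)j}\operatorname{dist}(t,\mathcal C).$$

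*In particular, the path $\Gamma$ has infinite length when $\theta\le\log2/\log3$.*

*(ii) Let $\tau=\tau_0$. For every sufficiently small $\delta>0$ there is a $\delta$-run from $0$, inexact only in its first step, such that*

$$\|\hat x^\infty-\Gamma(\tau_0)\|\ge c'\delta^\theta.$$

*Proof.* Apply Lemmas 4.3(a) and 4.2 with

$$\Phi(t)=\min\{3t,\,1,\,3-3t\},\qquad\psi(t)=\bigl(\tfrac16-|t-\tfrac12|\bigr)_+,\qquad\rho=3^{-\theta}.$$

This gives $\Gamma_{j_0}(\tau_0-t)=c\sup_j\psi_j(t)$ with $c=c_1\rho/2$. The bound on $n$ follows from $1-\gamma\ge(1-\rho)/T\ge2\theta/(3T)$.

The map $\Phi$ preserves $\mathcal C$, on which $\psi$ vanishes. A gap of length $3^{-j-1}$ is mapped affinely onto $(\frac13,\frac23)$ by $\Phi^j$. Its earlier images avoid this interval, and its later images lie in $\{0,1\}$. So the only nonzero term on this gap is $\psi_j(t)=(3\rho)^j\operatorname{dist}(t,\mathcal C)$.

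There are $2^j$ such gaps, and each contributes $c\rho^j/3$ to the variation of $\Gamma_{j_0}$. The total diverges when $2\rho\ge1$. This proves (i).

For (ii), let $t_j:=3^{-j}/2$ and choose $j$ with $c_2t_j\le\delta<3c_2t_j$. Take the run of Lemma 4.2(ii) with $t=t_j$. Since $\|A_1\|=1$, the number $P(\hat x^1)_1$ is the exact solution of the first subproblem, which is a fixed positive number. The first step thus has residual $c_2t_j\le\delta$, and its length is bounded away from zero. For small $\delta$ it also decreases $F$, so both conditions of Definition 2.1 hold. Finally, $\Gamma_{j_0}(\tau_0)=0$, whereas

$$\hat x^\infty_{j_0}=\Gamma_{j_0}(\tau_0-t_j)=\frac c6(2t_j)^\theta\ge c'\delta^\theta.\qquad\square$$

The run in (ii) also meets the original criteria of [15], because all of its later errors are zero. Taking the points after the first step as initial points shows the same loss of stability with respect to the initial point.

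The last theorem shows that the second assertion of Theorem 3.3 fails for the first value of $B$ beyond $n$.

**Theorem 4.2.** *There are a lasso problem with unit columns, a periodic almost cyclic rule with $B=n+1$, indices $j_1,j_2$ and a number $\tau_0>1$ such that*

$$\{(\Gamma_{j_1}(\tau),\Gamma_{j_2}(\tau))\mid\tau_0-1\le\tau\le\tau_0\}$$

*is a rectangle with nonempty interior.*

*Proof.* Apply Lemmas 4.3(b) and 4.2 with

$$\Phi(t)=\operatorname{dist}(3t,2\mathbb Z),\qquad\psi(t)=\min\{1,(3t-1)_+\},\qquad\rho=2^{-1/2}.$$

In the notation of (4.2), the column $A_{j_0}=e$ reads $\langle e,r\rangle=c_1o_k\ge0$ in sweep $k$. Its update therefore leaves $\langle e,r\rangle=0$, whatever nonnegative value $x_{j_0}$ had.

Insert two more copies of $e$ directly after this column, with indices $j_1$ and $j_2$. Their regular updates do nothing. In sweep $(j+1)T-1$, insert one extra update just before that of $j_0$, using $j_1$ if $j$ is even and $j_2$ if $j$ is odd.

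The resulting order is periodic. Any $n+1$ consecutive steps contain at most one extra update, and hence contain $n$ consecutive regular updates. So the almost cyclic rule holds with $B=n+1$.

An extra update takes the increment that $x_{j_0}$ would have received, and the evolution of the residual is otherwise unchanged. With $c=c_1\rho/2$, we obtain

$$\Gamma_{j_1}(\tau_0-t)=c\sum_{k\ge0}2^{-k}\psi(\Phi^{2k}(t)),\qquad\Gamma_{j_2}(\tau_0-t)=\frac c{\sqrt2}\sum_{k\ge0}2^{-k}\psi(\Phi^{2k+1}(t)).$$

Up to scaling, this is Schoenberg's space-filling curve [5], and we recall his argument. The map $\Phi$ sends each of $[0,\frac13]$ and $[\frac23,1]$ onto $[0,1]$, while $\psi$ equals $0$ on the first interval and $1$ on the second. By nested compact sets, every binary sequence equals $\{\psi(\Phi^j(t))\}_{j\ge0}$ for some $t$. Since $0\le\psi\le1$, the image is exactly $[0,2c]\times[0,\sqrt2c]$. $\square$

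## 5 Conclusions

The solution selected by the ICD method is Hölder stable, and no positive exponent is valid for all lasso problems. For the cyclic rule and a quadratic loss, a conservation law confines this instability to the relative boundary of the solution set and keeps the lasso path on countably many lines. One extra update in a fixed number of sweeps is enough to destroy the latter property.

The examples are specially constructed, contain repeated columns, and grow in size as the exponent decreases. We do not know whether the exponent in Theorem 3.1 has a positive lower bound depending only on $n$ and $B$. It also remains to be decided whether Theorem 3.2 has an analogue for the logistic loss.

## References

[1] A. J. Hoffman, On approximate solutions of systems of linear inequalities, Journal of Research of the National Bureau of Standards, Vol. 49, pp. 263–265, 1952.

[2] D. V. Lindley, The theory of queues with a single server, Proceedings of the Cambridge Philosophical Society, Vol. 48, pp. 277–289, 1952.

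[3] H. B. Keller, On the solution of singular and semidefinite linear systems by iteration, SIAM Journal on Numerical Analysis, Vol. 2, pp. 281–290, 1965.

[4] H. T. Siegelmann and E. D. Sontag, On the computational power of neural nets, Journal of Computer and System Sciences, Vol. 50, pp. 132–150, 1995.

[5] I. J. Schoenberg, On the Peano curve of Lebesgue, Bulletin of the American Mathematical Society, Vol. 44, p. 519, 1938.

[6] J. Mairal and B. Yu, Complexity analysis of the lasso regularization path, Proceedings of the 29th International Conference on Machine Learning, 2012.

[7] K.-H. Kuo and P. Y. Wu, Factorization of matrices into partial isometries, Proceedings of the American Mathematical Society, Vol. 105, pp. 263–272, 1989.

[8] M. Wang and D. P. Bertsekas, On the convergence of simulation-based iterative methods for solving singular linear systems, Stochastic Systems, Vol. 3, pp. 38–95, 2013.

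[9] N. J. Higham and P. A. Knight, Finite precision behavior of stationary iteration for solving singular systems, Linear Algebra and its Applications, Vol. 192, pp. 165–186, 1993.

[10] P.-W. Wang and C.-J. Lin, Iteration complexity of feasible descent methods for convex optimization, Journal of Machine Learning Research, Vol. 15, pp. 1523–1548, 2014.

[11] Q. Bertrand, Q. Klopfenstein, M. Massias, M. Blondel, S. Vaiter, A. Gramfort and J. Salmon, Implicit differentiation for fast hyperparameter selection in non-smooth convex learning, Journal of Machine Learning Research, Vol. 23, 2022.

[12] R. J. Tibshirani, The lasso problem and uniqueness, Electronic Journal of Statistics, Vol. 7, pp. 1456–1490, 2013.

[13] R. J. Tibshirani, Dykstra's algorithm, ADMM, and coordinate descent: connections, insights, and extensions, Advances in Neural Information Processing Systems 30, 2017.

[14] R. Tappenden, P. Richtárik and J. Gondzio, Inexact coordinate descent: complexity and preconditioning, Journal of Optimization Theory and Applications, Vol. 170, pp. 144–176, 2016.

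[15] X. Hua and N. Yamashita, An inexact coordinate descent method for the weighted $l_1$-regularized convex optimization problem, manuscript, Kyoto University, September 24, 2012.

[16] Z. Q. Luo and P. Tseng, On the convergence of the coordinate descent method for convex differentiable minimization, Journal of Optimization Theory and Applications, Vol. 72, pp. 7–35, 1992.
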